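# The Worst-Case Cost of K-fold Cross-Validation for the Lasso

Claude

*Autonomous unpublished manuscript*

## 1 Cross-validation Lower Bound

### The problem

Take $n$ i.i.d. observations from the linear model

$$y=g_{\theta^*}(x)+\epsilon,\qquad g_\theta(x)=x^\top\theta,\qquad x\in\mathbb R^p,$$

where $\epsilon\sim N(0,1)$ is independent of $x$. Divide them into $K\ge2$ equal folds $D_1,\dots,D_K$ and put $n_T=n-n/K$. Let $\|\cdot\|_k^2$ and $\|\cdot\|_{-k}^2$ be the mean squares inside and outside fold $k$. With $\theta$ partitioned into $J$ groups, cross-validation solves

$$\hat\lambda\in\arg\min_{\lambda\in\Lambda}\sum_{k=1}^K\|y-g_{\hat\theta_k(\lambda)}\|_k^2,$$

$$\hat\theta_k(\lambda)\in\arg\min_\theta\ \frac12\|y-g_\theta\|_{-k}^2+\sum_{j=1}^J\lambda_j\Big(P_j(\theta_j)+\frac w2\|\theta_j\|_2^2\Big).$$

The refit $\hat\theta(\lambda)$ solves the second problem with the mean square taken over all observations. The error of the fold fits is

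$$R(\lambda)=\frac1K\sum_{k=1}^K\|g_{\hat\theta_k(\lambda)}-g_{\theta^*}\|_k^2 .$$

Let $\Lambda=\Lambda_N^J$, where $\Lambda_N$ is the geometric grid of $N\ge2$ points from $n^{-\tau}$ to $n^\tau$, and $\Lambda_\infty$ is the whole interval. Define

$$H=\log\min\{N,\,n/w\},\qquad \rho=\min\Big\{1,\ \frac{KJH}{n}\Big\}.$$

Section 2.3 of the note *Cross-validation Proof* treats $J=1$. In our normalization its remainder is $K^2\log(n/w)/n$. Its Section 2.4 suggests that folds, several parameters and nonsmooth penalties can be combined. Since every observation is used for validation, and since convex fitting looks well behaved, one might hope to remove $K$ altogether.

We show that in the worst case over designs exactly one factor of $K$ can be removed, even for the lasso. All three theorems use the assumptions listed below.

**Theorem 1 (upper bound).** Uniformly in $K,J,N,w$,

$$\sqrt{R(\hat\lambda)}\le\min_{\lambda\in\Lambda}\sqrt{R(\lambda)}+O_P(\sqrt\rho).$$

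If $J=1$ and $N$ is finite with $N\to\infty$, the last term can be replaced by $\sqrt{(8+o_P(1))K\log N/n}$.

**Theorem 2 (the lasso attains it).** There are absolute constants $\tau_0,K_0,C$ such that every $\tau\ge\tau_0$ has constants $c,N_0,n_0>0$ with the following property. Let $P_j=\|\cdot\|_1$ and $\theta^*=0$. For all $n\ge n_0$, $N\ge N_0$, $K$, $J$ and $w$, there is a distribution of $x$ with $p\le Jn^Ce^H$ under which, with probability at least $0.9$,

$$\min_{\lambda\in\Lambda}R(\lambda)=0\qquad\text{and}\qquad R(\hat\lambda)\ge c\rho .$$

If $K\ge K_0$, then on the same event the refit has prediction error $\|g_{\hat\theta(\hat\lambda)}\|_{L_2}^2\ge c\rho$.

**Theorem 3 (the constant 8 is sharp for convex penalties).** Let $J=1$ and $\theta^*=0$. Suppose $N\to\infty$, $N\le n^{1/3}$ and $K\log N/n\to0$. For every $\varepsilon>0$ there are distributions of $x$ and continuously differentiable convex penalties such that, with probability tending to one,

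$$\min_{\lambda\in\Lambda}R(\lambda)=0\qquad\text{and}\qquad R(\hat\lambda)\ge(8-\varepsilon)\frac{K\log N}{n}.$$

Theorem 2 is the main result. It implies that **the leave-one-out cross-validated lasso can be inconsistent on pure Gaussian noise**, with i.i.d. rows, polynomially many features and a geometric grid of bounded size. The designs are adversarial. They depend on $n,K,J,\Lambda,w$, and those of Theorem 2 are highly collinear and take rare large values. The lower bounds concern the cross-validation choice of $\lambda$, not every possible selector.

Theorem 1 is routine. Remainders governed by the size of one fold appear in van der Laan and Dudoit (2003) and Lecué and Mitchell (2012). Feng and Simon (arXiv:1903.12297, Theorem 2) obtain one for $J$ continuous parameters. Positive results for the cross-validated lasso include Homrighausen and McDonald (arXiv:1206.6128) for leave-one-out, and Chetverikov, Liao and Chernozhukov (arXiv:1605.02214) for fixed $K$. Both restrict the design.

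The closest lower bounds we know concern the accuracy of cross-validation as a risk estimate for general learning rules. Parity rules are a classical bad case (see Kearns and Ron, 1999). Recent results are due to Nachum, Urbanke and Weinberger (arXiv:2605.25859) and Du, Liu, Li and Guo (arXiv:2612.42377). The latter show that the best of many options can be lucky in all folds at once, an effect we use in Theorem 3. Xu, Caramanis and Mannor (arXiv:0811.1790) show that the lasso is not uniformly stable, and Mairal and Yu (arXiv:1205.0079) show that its path can have exponentially many segments. Both use specially chosen responses. The work here is to make a convex estimator behave this badly on random noisy data.

### Other Assumptions

- The folds are fixed in advance, $\tau>0$ is fixed, and $0\le w\le1$.
- Each $P_j$ is convex and nonnegative with $P_j(0)=0$.
- If $w=0$, then $N<\infty$ and $n/w=\infty$. Minimizers are assumed to exist, and ties may be broken by any measurable rule that uses only the training data.
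- If $N>n/w$, then $E\|x\|_2^2+Ey^2\le(n/w)^\kappa$ for a fixed $\kappa$. The designs in Theorem 2 satisfy this with $\kappa$ depending only on $\tau$.

### Proof

Here we prove Theorem 2. Theorems 1 and 3 are proved in Sections 2.1 and 2.5.

Let $u(\lambda)\in\mathbb R^n$ be the vector of out-of-fold predictions. Then $\hat\lambda$ maximizes the *gain*

$$G(\lambda)=\|y\|_2^2-\|y-u(\lambda)\|_2^2=2\langle y,u(\lambda)\rangle-\|u(\lambda)\|_2^2 .$$

We build a lasso that reads a list of check sums modulo 3 from $\lambda$ and uses them to fill in missing responses. Some $\lambda$ encodes the check sums of the full sample. That single value then recovers held-out noise in a constant fraction of the folds.

This is syndrome decoding, as in Slepian–Wolf coding. To implement it we use two classical devices of linear programming: ranked costs, and convex combinations that represent piecewise linear functions.

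#### Step 1: Choose the sizes

We fix absolute constants in this order: $\mu$ large, $\eta$ small, an integer $b$ large, $C_1$ large, and $C_2\ge2$ large. The first three are determined in Lemma 2.3, $C_1$ in Step 3, and $C_2$ in Lemma 2.2. Set $\tau_0=C_1+4C_2+1$.

Let $L$ be the largest multiple of $b$ that is at most $\min\{n,\ H/(4C_2\log28)\}$. For large $N_0,n_0$ we have $L\ge b$. Put

$$K_1=\min\{K,\lfloor n/L\rfloor\},\qquad m=K_1L,\qquad J_1=\min\{J,\lfloor n/m\rfloor\}.$$

Checking which minima are active gives, for an absolute $c'>0$,

$$c'n\rho\le J_1m\le n,\qquad m\ge\max\{b,K/2\}.\tag{1}$$

Also put

$$N_1=28^L,\quad S=n^8N_1,\quad Q=2n+3,\quad Z=Q^{b+1},\quad \Gamma=n^8Z,$$

$$\delta=(nN_1)^{-C_2},\qquad A=n^{\tau-C_1}.$$

Since $N_1^{4C_2}\le e^H$ and $\tau\ge\tau_0$, we have $w/A\le\delta^4$.

Write a penalty parameter as $\nu=n_T\lambda_j/A$. The window $\nu\in[n^{-7},n^{-6}]$ lies within the allowed range. Cut it into $2N_1$ pieces of equal logarithmic length. For large $N_0$ we have $N-1\ge4\tau N_1$, so every piece contains an allowed value. Taking one from every other piece gives $N_1$ *candidates* in the window, at mutual distance at least $n^{-7}/N_1$.

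#### Step 2: Build the design

The first $J_1$ groups are copies of one construction. Each remaining group is a single zero column. We describe one copy.

**Cells.** A *cell* is a pair $(\ell,h)$ with $1\le\ell\le L$ and $1\le h\le K_1$. We call $\ell$ its *row*. Group the rows into *bands* of $b$ rows, and write $Q_\ell=Q^i$ if $\ell$ is the $i$th row of its band. A *block* consists of the $b$ cells of one band that share a value of $h$. There are $m/b$ blocks. Let

$$q(v)=\operatorname{sgn}(v)\,1\{|v|>1\}.$$

**Columns.** There is one *clock column* for each integer $r$ with $|r|\le nS$. Each block has one column for each label $((v_\ell),\zeta)$. Here $\ell$ runs over the rows of the block, $v_\ell\in n^{-4}\mathbb Z\cap[-n,n]$, and $\zeta\in\mathbb Z\cap[-Z,Z]$.

Let $\beta$ be a vector indexed by the columns and $\varphi$ a function of the labels. We write $\beta_0[\varphi]$ for the sum of $\beta\varphi$ over the clock columns, and $\beta_B[\varphi]$ for the sum over the columns of block $B$.

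**Messages.** A *table* assigns to each $r$ a value $s(r)\in\{\text{off}\}\cup\{-1,0,1\}^L$. It is chosen in Lemma 2.3. Define $\mathrm{msg}_B(r)=0$ if $s(r)=\text{off}$, and otherwise

$$\mathrm{msg}_B(r)=1+\sum_{\ell\text{ a row of }B}Q_\ell\,s_\ell(r).$$

Expand $\zeta$ in base $Q$ with digits in $[-n-1,n+1]$. If the units digit is 1, let $z_\ell(\zeta)\in\{-1,0,1\}$ be the digit of $Q_\ell$ reduced modulo 3. Otherwise let $z_\ell(\zeta)=0$.

**Links.** Let $d=2m/b$. The linear map $\mathcal L(\beta)\in\mathbb R^d$ has two coordinates for each block $B$:

$$\beta_B[1]-\beta_0[1],\qquad\quad \beta_B[\zeta]-\beta_0[\mathrm{msg}_B]+\sum_{B'}\beta_{B'}\Big[\sum_\ell Q_\ell\,q(v_\ell)\Big].\tag{2}$$

The sum runs over all blocks $B'$ in the band of $B$, including $B$.

**Costs.** Define a function on the columns by $\chi=\delta\chi_1+\delta^2\chi_2+\delta^3\chi_3$. On clock columns, $\chi_1=r^2$ and $\chi_2=\chi_3=0$. On block columns,

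$$\chi_1=\sum_\ell(|v_\ell|-1)_+^2,\qquad\chi_2=\zeta^2,\qquad\chi_3=\sum_\ell\big(v_\ell-z_\ell(\zeta)\big)^2 .$$

For large $C_2$ we have $0\le\chi\le1$.

**Covariates.** Put $\beta=A\theta_j/(1+\chi)$ coordinatewise. Each observation draws a type, and its covariate is the vector that represents the following linear function of $\theta$.

| Type, within one copy | Probability | $g_\theta(x)$ |
|---|---|---|
| control 0 | $\mu/n$ | $\beta_0[1]$ |
| control 1 | $\mu/n$ | $\beta_0[r]/S$ |
| cell $(\ell,h)$ of block $B$ | $\eta/n$ for each cell | $\beta_B[v_\ell]$ |
| Gaussian | $1/(2J_1)$ | $\Gamma\langle\omega,\mathcal L(\beta)\rangle$, with a fresh $\omega\sim N(0,I_d)$ |

By (1), these probabilities sum to at most one over all copies when $\eta\le1/4$ and $b\ge8\mu$. With the remaining probability $x=0$.

A copy has at most $n^CN_1$ columns, each with second moment at most $n^{2\tau+C}$. This gives the bound on $p$ and the moment assumption.

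Both the training criterion and the gain are sums over the copies, up to a constant. After multiplication by $n_T$, the criterion of one copy on a training set $T$ is

$$\frac12\,\mathrm{RSS}_T(\beta)+\nu\Big(\|\beta\|_1+\langle\chi,|\beta|\rangle+\frac{w}{2A}\|(1+\chi)\beta\|_2^2\Big),\tag{3}$$

where $\mathrm{RSS}_T$ is the residual sum of squares of that copy's observations in $T$.

#### Step 3: Find a penalty that predicts the held-out noise

With probability $1-o(1)$,

$$|y_i|\le\log n\quad\text{and}\quad\|\omega_i\|_\infty\le\log n\quad\text{for all observations.}\tag{4}$$

On this event every coordinate of the gradient of $\frac12\mathrm{RSS}_T$ at $\beta=0$ is less than $n^{C_1}$ in absolute value, for a $C_1$ depending only on $b$. At $\lambda_j=n^\tau$ we have $\nu\ge n^{C_1}$, so $\beta=0$ is the only solution on every training set. Hence $\min_\lambda R(\lambda)=0$, and every copy can achieve gain zero.

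By Lemma 2.3, each copy has, with probability at least $0.99$, a candidate with gain at least $c_0m$. By Markov's inequality, at least half the copies have one with probability at least $0.98$. Since the $\lambda_j$ can be chosen separately,

$$G(\hat\lambda)\ge c_0J_1m/2.\tag{5}$$

#### Step 4: Turn the gain into an error

Apply Lemma 2.1 and Markov's inequality. With probability at least $0.99-o(1)$,

$$G(\hat\lambda)\le2\langle y,u(\hat\lambda)\rangle\le C_\tau\sqrt{n\rho}\,\|u(\hat\lambda)\|_2+2/n .$$

Together with (1) and (5), this gives $R(\hat\lambda)=\|u(\hat\lambda)\|_2^2/n\ge c\rho$.

For the refit, note that the functions $g_\theta$ form a subspace of $L_2$ of dimension at most $J_1(m+2+d)\le2J_1m$. Let $(\varphi_l)$ be an orthonormal basis of it, and put $Y^2=\sum_l\big(\sum_iy_i\varphi_l(x_i)\big)^2$. Let $\Pi$ project onto the column space of the design matrix. Then $E\|\Pi y\|_2^2\le2J_1m$ and $EY^2\le2nJ_1m$. With probability at least $0.98$, neither quantity exceeds 100 times its bound.

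If $K\ge K_0=4800/c_0$, then (5), Lemma 2.4 and Cauchy–Schwarz give

$$\frac{c_0J_1m}{4}\le2\sum_iy_i\,g_{\hat\theta(\hat\lambda)}(x_i)\le2Y\,\|g_{\hat\theta(\hat\lambda)}\|_{L_2}.$$

Therefore $\|g_{\hat\theta(\hat\lambda)}\|_{L_2}^2\ge c\rho$. The total failure probability is at most $0.05+o(1)$. ∎

## 2 Lemmas

### 2.1 The empirical process over K folds

Let $f=(g_{\theta^*}(x_i))_{i\le n}$. There is a random variable $W\ge0$ with $EW^2\le C_{\tau,\kappa}\,n\rho$ such that, with probability $1-o(1)$,

$$|\langle\epsilon,u(\lambda)-f\rangle|\le W\|u(\lambda)-f\|_2+1/n\qquad\text{for all }\lambda\in\Lambda.\tag{6}$$

Theorem 1 follows.

**Proof**

First take a subset of $\Lambda$ with $M$ points. Let $W_k$ be the maximum over this subset of

$$\frac{|\langle\epsilon_{D_k},(u(\lambda)-f)_{D_k}\rangle|}{\|(u(\lambda)-f)_{D_k}\|_2},$$

with $0/0=0$. Given the covariates and the other folds, each ratio is zero or the absolute value of a standard normal. A union bound gives $E(W_k^2-2\log2M)_+\le2$.

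Set $W^2=\sum_kW_k^2$. Cauchy–Schwarz gives (6) on the subset, without the term $1/n$. Also $W\le\|\epsilon\|_2$, so

$$EW^2\le\min\{n,\ K(2\log 2M+2)\}.$$

If $N\le n/w$, take the subset to be $\Lambda$.

Otherwise we use a net. Let $F_\lambda$ be the training criterion of fold $k$, and suppose $\max_j|\log(\lambda_j/\lambda_j')|\le\Delta\le1$. Then $e^{-\Delta}F_\lambda\le F_{\lambda'}\le e^\Delta F_\lambda$, so $F_\lambda(\hat\theta_k(\lambda'))\le e^{2\Delta}\min F_\lambda$. Strong convexity yields

$$\frac{wn^{-\tau}}2\|\hat\theta_k(\lambda)-\hat\theta_k(\lambda')\|_2^2\le(e^{2\Delta}-1)F_\lambda(0)\le7\Delta\|y\|_2^2 .$$

Take $\Delta=(w/n)^{C'}$ with $C'=C'(\tau,\kappa)$ large. By the moment assumption, with probability $1-o(1)$ all such pairs satisfy $\|u(\lambda)-u(\lambda')\|_2\le n^{-2}$. A $\Delta$-net has $\log M=O(JH)$. Passing to the net costs at most $2\|\epsilon\|_2n^{-2}$ in (6), which is below $1/n$ with probability $1-o(1)$.

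For Theorem 1, let $\hat e=\sqrt{nR(\hat\lambda)}$ and $\tilde e=\min_\lambda\sqrt{nR(\lambda)}$. Optimality of $\hat\lambda$ and (6) give

$$\hat e^2-2W\hat e\le\tilde e^2+2W\tilde e+4/n,$$

so $\hat e\le\tilde e+2W+2/\sqrt n$. For the last claim, take the subset to be the whole grid. Then $W^2\le2K\log N+O_P(K)$. ∎

### 2.2 The lasso solution on one training set

Fix one copy, any table and a training set $T$. Let $\bar y_0,\bar y_1,\bar y_{\ell h}$ be the mean training responses of the control and cell types. A cell is *seen* if it occurs in $T$, and we set $\bar y_{\ell h}=0$ for unseen cells. Let $M_0$ count the training observations of control type 0. Let $\Omega$ be the matrix whose rows are the training vectors $\omega_i$.

Suppose that (4) holds and that:

- **(a)** both control types occur in $T$, and $|\bar y_0|,|\bar y_1|\ge1/\log n$;
- **(b)** $\big||\bar y_{\ell h}/\bar y_0|-1\big|\ge n^{-3}$ for every cell;
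- **(c)** $\Omega^\top\Omega\succeq I$.

For a candidate $\nu$, put

$$t=\bar y_0-\operatorname{sgn}(\bar y_0)\,\frac{\nu(1+m/b)}{M_0}.$$

The *triple* of $(T,\nu)$ consists of an integer nearest to $S\bar y_1/t$ and its two neighbours. Every minimizer of (3) makes the following predictions, up to $O(n^{-2})$.

1. At the controls and the seen cells it predicts the training mean. At Gaussian observations of the sample it gives the least squares prediction from regressing $y$ on $\omega$ in $T$.
2. Suppose the table has a constant value $s$ on the triple. At an unseen cell of row $\ell$ it predicts $\bar y_0z_\ell$. Here $z_\ell=0$ if $s=\text{off}$, and otherwise $z_\ell\in\{-1,0,1\}$ satisfies

$$z_\ell\equiv s_\ell-\sum_hq(\bar y_{\ell h}/\bar y_0)\pmod3 .$$

**Proof**

Negating $y$ negates the solutions, so assume $\bar y_0>0$. Note that $|t-\bar y_0|\le n^{-5}$.

We write $\mathcal E$ for any quantity of size at most $(nN_1)^{C}\sqrt\delta$, where $C$ depends on $b$ but not on $C_2$. We choose $C_2$ so large that each such quantity below is less than $1/\Gamma$.

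**Step 1: Find the fitted values and the signs**

Let $\sigma(\beta)$ list the predictions at the two controls and at the seen cells, followed by $\Gamma\mathcal L(\beta)$. Let $\mathbf 1_*\in\mathbb R^d$ indicate the coordinates of the first kind in (2). The sum of the entries of $\beta$ equals

$$(1+m/b)\,\beta_0[1]+\langle\mathbf 1_*,\mathcal L(\beta)\rangle,$$

which is a linear function of $\sigma(\beta)$. With $\beta^-$ the negative part, it follows that

$$\tfrac12\mathrm{RSS}_T(\beta)+\nu\|\beta\|_1=\Phi(\sigma(\beta))+2\nu\|\beta^-\|_1 .$$

By (a) and (c), $\Phi$ is a quadratic with Hessian at least $I$. Its minimizer is

$$\sigma^\circ=\big(t,\ \bar y_1,\ (\bar y_{\ell h})_{\rm seen},\ \phi\big),\qquad\phi=(\Omega^\top\Omega)^{-1}(\Omega^\top y-\nu\mathbf 1_*/\Gamma),$$

where $y$ is restricted to the rows of $\Omega$. We have $\|\phi\|_2\le n$.

Every target $\sigma^\circ+\mathcal E$ is attained by a nonnegative vector. To see this, view such a vector as a mass and a probability law on the clock and on each block. The target fixes:

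- the clock mass at $t+\mathcal E$, and each block mass at $t+O(n/\Gamma)$;
- the mean of $r$ at $S\bar y_1/t+\mathcal E$;
- the mean of each seen $v_\ell$ at $\bar y_{\ell h}/\bar y_0+O(n^{-4})$.

These means lie inside the ranges of the labels. Choose *any* laws for $r$ and $(v_\ell)$ that have these means. Then (2) prescribes the mean of $\zeta$ in each block. Its absolute value is at most $(1+o(1))Z/2$, because $(n+1)\sum_{i=0}^bQ^i<Z/2$. So a suitable law for $\zeta$ exists. We call this last choice *completion*. The resulting vector has $\ell_1$ norm at most $n^2$.

Compare a minimizer $\hat\beta$ with a nonnegative vector that attains $\sigma^\circ$. This gives

$$\tfrac12\|\sigma(\hat\beta)-\sigma^\circ\|_2^2+2\nu\|\hat\beta^-\|_1\le\nu(nN_1)^C\delta .$$

Hence $\sigma(\hat\beta)=\sigma^\circ+\mathcal E$, which proves claim 1. Also $\|\hat\beta^-\|_1=\mathcal E$. The positive part $\pi=\hat\beta^+$ therefore satisfies $\sigma(\pi)=\sigma^\circ+\mathcal E$.

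Now let $\pi'\ge0$ satisfy $\sigma(\pi')=\sigma(\pi)$, so that $\|\pi'\|_1=\|\pi\|_1$. Compare $\hat\beta$ with $\pi'-\hat\beta^-$ in (3). The triangle inequality and $w/A\le\delta^4$ give

$$\langle\chi,\pi-\pi'\rangle\le n^5\delta^4.\tag{7}$$

In the rest of this proof, probabilities and means refer to the laws defined by $\pi$.

**Step 2: Use the first cost to read the data**

Form $\pi'$ as follows. Put $r$, and each seen $v_\ell$, on the two grid points adjacent to its mean, keeping that mean. Put each unseen $v_\ell$ at zero. Then complete. Dividing (7) by $\delta$ gives $\langle\chi_1,\pi-\pi'\rangle\le\mathcal E$.

The left side has one term for each variable. That term is a mass times the expected gap between the variable's convex cost and the line through its values at the two adjacent points. For unseen variables, use the zero line. Every gap is nonnegative on the grid, so every expected gap is $\mathcal E$.

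For $r$, the gap is at least 2 away from the two adjacent points, and both points belong to the triple. Hence $s(r)=s$ except with probability $\mathcal E$.

For $v_\ell$, use (b). If $|\bar y_{\ell h}/\bar y_0|>1$, both adjacent points lie outside $[-1,1]$ with the correct sign, and the gap elsewhere is at least $n^{-8}$. Otherwise the line is zero, and the gap is at least $n^{-8}$ whenever $|v_\ell|>1$. In both cases,

$$q(v_\ell)=q(\bar y_{\ell h}/\bar y_0)\quad\text{except with probability }\mathcal E.\tag{8}$$

**Step 3: Use the second cost to compute the check sums**

For a block $B$, define the integer

$$\zeta^*=\mathrm{msg}_B-\sum_{\ell\text{ a row of }B}Q_\ell\sum_hq(\bar y_{\ell h}/\bar y_0),$$

where the message is evaluated on the triple. All masses agree up to $O(n/\Gamma)$, and $\|\mathcal L(\pi)\|_2=O(n/\Gamma)$. So (2) and Step 2 give

$$E_B\zeta=\zeta^*+O(n^2Z/\Gamma)=\zeta^*+O(n^{-6}).$$

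Form a new $\pi'$ that keeps the clock and the law of $(v_\ell)$ in each block, but puts $\zeta$ on the two integers adjacent to its mean. This preserves $\sigma$ and the first cost. Dividing (7) by $\delta^2$ gives

$$E_B(\zeta-\zeta^*)^2\le|E_B\zeta-\zeta^*|+\mathcal E=O(n^{-6}).$$

Thus $\zeta=\zeta^*$ except with probability $O(n^{-6})$. There are no carries in the expansion of $\zeta^*$, since $K_1\le n$. Hence $z_\ell(\zeta^*)=z_\ell$.

**Step 4: Use the third cost to fill in the unseen cells**

Fix an unseen cell in row $\ell$ of $B$. Move the mass of each column of $B$ with $|v_\ell|\le1$ to the column obtained by replacing $v_\ell$ with $z_\ell(\zeta)$. Both columns have $q(v_\ell)=0$, so this preserves $\sigma$ and the first two costs. By (7),

$$E_B\big[(v_\ell-z_\ell(\zeta))^2\,1\{|v_\ell|\le1\}\big]\le n^6\delta .$$

Combining this with (8) and Step 3 gives $E_Bv_\ell=z_\ell+O(n^{-6})$. The prediction is $\pi_B[1]\,E_Bv_\ell+\mathcal E=\bar y_0z_\ell+O(n^{-2})$. ∎

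### 2.3 One penalty value serves many folds

For suitable absolute constants $\mu,\eta,b,c_0>0$ and large $n$, there is a table with the following property. With probability at least $0.99$, some candidate gives gain at least $c_0m$ on the observations of a given copy.

**Proof**

**Step 1: Check the conditions of Lemma 2.2**

Choose $\mu$ so large that, with probability at least $0.999$, each control type occurs at most $2\mu$ times and in at least two folds. Call two folds equivalent if they contain the same set of control observations. There are at most $4\mu+1$ classes. Let $\mathcal K$ be a largest one, so that $|\mathcal K|\ge K/(4\mu+1)$. Its training sets share the same control means $\bar y_0^*,\bar y_1^*$.

For any other class, $\bar y_1\bar y_0^*-\bar y_1^*\bar y_0$ is a nonzero polynomial in the control responses. Up to relabelling, the number of possible configurations is bounded. So with probability $1-o(1)$, condition (a) holds in all folds, and

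$$|\bar y_1/\bar y_0-\bar y_1^*/\bar y_0^*|\ge1/\log n\quad\text{for every fold outside }\mathcal K.\tag{9}$$

There is also $\xi_0=\xi_0(\mu)\in(0,1)$ such that $\xi=|\bar y_0^*|$ lies in $[\xi_0,4]$ with probability at least $0.999$.

Given the types, $\bar y_{\ell h}/\bar y_0$ is zero or a centred Cauchy variable. Such a variable has density at most $1/(2\pi|v|)$ at $v$. A union bound over at most $n^2$ pairs of folds and cells gives (b) with probability $1-o(1)$.

Let $n'=n/J_1$. By (1), $n'\ge\max\{b,K/2\}$ and $d\le2n'/b$. Chernoff's inequality shows that, outside probability $(K+1)e^{-n'/32}$, the copy has at most $n'$ Gaussian observations and every training set has at least $n'/8$.

An $M\times d$ standard Gaussian matrix has least singular value at least $\sqrt M-\sqrt d-a$ with probability at least $1-e^{-a^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $a=\sqrt{n'}/20$. For large $b$, the count bounds and (c) hold in all folds with probability at least $0.999$.

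**Step 2: Find the right message in a random table**

Draw the table entries independently of each other and of the types, the $\omega_i$ and the responses. With probability $\alpha=1/(12000\mu)$ an entry is uniform on $\{-1,0,1\}^L$. Otherwise it is off.

Using the cell means of the full sample, define the check sums

$$s_\ell^*\equiv\sum_hq(\bar y_{\ell h}^{\rm all}/\bar y_0^*)\pmod 3 .$$

For a given candidate, all folds in $\mathcal K$ have the same triple. For two different candidates, the values of $S\bar y_1^*/t$ differ by at least

$$\frac{S\,n^{-7}}{2\mu N_1\log^3n}=\frac{n}{2\mu\log^3n}.$$

These $N_1$ triples are therefore disjoint. By (9), they are also disjoint from every triple of every other class.

The probability that none of them carries the constant value $s^*$ is at most $\exp(-N_1\alpha^327^{-L})$. This is below $0.001$ for large $b$. Take the first candidate whose triple carries $s^*$. At this candidate the other classes read at most $12\mu$ entries, which are independent of the choice. All of them are off with probability at least $0.999$.

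**Step 3: Add up the gain**

We first compute with the exact predictions listed in Lemma 2.2. Call a cell observation *isolated* if no other observation has its cell and no other observation in its fold has its row.

Suppose observation $i$ is isolated and its fold lies in $\mathcal K$. Removing the fold deletes exactly one term from the check sum of its row. Hence $z_\ell=q(y_i/\bar y_0^*)$, and

$$u_i=\xi\operatorname{sgn}(y_i)1\{|y_i|>\xi\},\qquad2y_iu_i-u_i^2\ge\xi_0^2\,1\{|y_i|>4\}.$$

An isolated observation in any other fold has $u_i=0$.

Given the positions of the controls, the number of cell observations in the folds of $\mathcal K$ with $|y_i|>4$ is binomial. Its mean is at least $2c_1\eta m$ for some $c_1=c_1(\mu)>0$. Once $\eta b$ is large, this number is at least $c_1\eta m$ with probability at least $0.999$.

We now bound the losses. Expectations are restricted to the events on the types from Step 1.

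- **Non-isolated cell observations.** Their expected number is at most $\eta m(\eta+\eta K_1/K)\le2\eta^2m$. Each has $u_i^2\le\bar y_{\ell h}^2+\bar y_0^2$ and loses at most $y_i^2+2u_i^2$. We charge one more unit in case it was included in the binomial count. The expected total is at most $12\eta^2m$.
- **Controls.** The same bound $y_i^2+2u_i^2$ gives an expected loss of at most $12\mu$.
- **Gaussian observations.** Their predictions are $\mathbf My$, where $\mathbf M$ has zero diagonal and is independent of $y$. With $M$ training rows, $E(\Omega^\top\Omega)^{-1}=I/(M-d-1)$, so $E\|\mathbf M\|_F^2\le16d$. Also $E\langle y,\mathbf My\rangle^2\le2E\|\mathbf M\|_F^2$. Thus $E\big(\|\mathbf My\|_2^2+2|\langle y,\mathbf My\rangle|\big)\le30d=60m/b$.

By Markov's inequality, outside a further probability $0.001$ the gain is at least

$$c_1\xi_0^2\eta m-1000\,(12\eta^2m+12\mu+60m/b)-o(1).$$

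The last term accounts for the $O(n^{-2})$ errors. Choose $\eta$ small and then $b$ large. Since $m\ge b$, the gain is at least $c_0m$ with $c_0=c_1\xi_0^2\eta/2$.

The failure probabilities sum to at most $0.007+o(1)$. By averaging, some fixed table has failure probability at most $0.01$. All copies have the same marginal law, so this table works for each of them. ∎

### 2.4 Refitting preserves the gain

Let $X$ be the design matrix and $\Pi$ the projection onto its column space. For every $\lambda$,

$$2\langle y,X\hat\theta(\lambda)\rangle\ge G(\lambda)-\frac6K\|\Pi y\|_2^2\qquad\text{whenever }G(\lambda)\ge0 .$$

**Proof**

Let $\mathrm{pen}$ be the whole penalty at $\lambda$. Let $F_s=X\theta_s$, where $\theta_s$ minimizes $\frac12\|y-X\theta\|_2^2+s\,\mathrm{pen}(\theta)$. Put $e_s=\Pi y-F_s$. The refit corresponds to $s=n$.

Add the optimality inequalities of $\theta_{n_T}$ and $\hat\theta_k(\lambda)$. This shows that $\theta_{n_T}$ has no larger squared residual on $D_k$. Summing over $k$ gives $\|y-F_{n_T}\|_2\le\|y-u(\lambda)\|_2$, that is,

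$$\|e_{n_T}\|_2^2\le\|\Pi y\|_2^2-G(\lambda).$$

Monotonicity of the subdifferential gives $\langle e_s/s-e_{s'}/s',\,e_{s'}-e_s\rangle\ge0$. By Cauchy–Schwarz,

$$\big(\|e_{s'}\|_2-\|e_s\|_2\big)\big(\|e_s\|_2/s-\|e_{s'}\|_2/s'\big)\ge0 .$$

Hence $\|e_n\|_2\le\frac K{K-1}\|e_{n_T}\|_2$. To finish, use $(\frac K{K-1})^2\le1+\frac6K$ and $2\langle y,F_n\rangle\ge\|\Pi y\|_2^2-\|e_n\|_2^2$. ∎

### 2.5 The sharp constant

This section proves Theorem 3, with its own notation. We construct $N$ learning rules and then realize their out-of-fold predictions along the path of one convex penalty. The rules follow the idea of Wyner–Ziv coding. Step 2 is a finite version of the Poisson matching lemma of Li and Anantharam (2021).

**Proof**

**Step 1: Define the rules**

Fix a small $\eta>0$. Put $n_V=n/K$, $H=\log N$, and

$$\beta=(1-\eta)\sqrt{2H/n_V},\qquad\gamma=2(1-\eta)\beta .$$

Both tend to zero. Each observation falls at a uniformly random site $x_i\in\{1,\dots,m\}$, where $m=n^3$. We condition on the sites being distinct, which has probability $1-o(1)$.

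Let $S(y)=\operatorname{sgn}(y)(|y|-\gamma)_+$, and let $\psi(y)$ be $S(y)$ clipped to $[-\beta^{-1/2},\beta^{-1/2}]$. Then $E\psi(y)^2\le1$ and $Ey\psi(y)\to1$. For a set $D$ of observations and $z\in\{\pm1\}^m$, define

$$L_D(z)=\prod_{i\in D}\big(1+\beta\psi(y_i)z_{x_i}\big).$$

This is positive and averages to one over $z$.

Draw independent exponential variables $U_{s,z}$ of rate $2^{-m}$, for $1\le s<N$ and all $z$. On a training set $T$, rule $s<N$ outputs $\gamma z$, where $z$ minimizes $U_{s,z}/L_T(z)$. Rule $N$ outputs zero. Each rule depends on the data only through the vector $Y_T\in\mathbb R^m$ that has $S(y_i)$ at the training sites and zeros elsewhere.

**Step 2: Show that some rule has positive gain**

Let $(s^*,z^*)$ minimize $U_{s,z}/L_{\rm all}(z)$, and let $V$ be the minimum. Given the data, $V$ is exponential with rate $N-1$ and is independent of $(s^*,z^*)$. Moreover $z^*$ has law $2^{-m}L_{\rm all}$. So the pairs $(y_i,z^*_{x_i})$ are i.i.d. with $E[z^*_{x_i}\mid y_i]=\beta\psi(y_i)$. Since $n\beta^2\to\infty$,

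$$\sum_iy_iz^*_{x_i}=(1+o_P(1))\,n\beta.\tag{10}$$

When fold $k$ is removed, rule $s^*$ can miss $z^*$ only if some $z\ne z^*$ satisfies

$$U_{s^*,z}\le V\,L_{D_k}(z^*)\,L_{D_k^c}(z).$$

Conditioning on $(V,s^*,z^*)$ only makes the other exponential variables stochastically larger. Sum over $z$ and average over $V$. The conditional probability of a miss is then at most $L_{D_k}(z^*)/(N-1)$.

By Taylor expansion, $\log L_{D_k}(z^*)$ has variance $O(H)$ and mean at most

$$(1+o(1))\,n_V\beta^2/2=(1+o(1))(1-\eta)^2H .$$

Hence each fold has miss probability $o(1)$.

Next consider $\sum_{i\in D_k}y_iz_{x_i}$. For $z=z^*$, its second moment is at most $n_V+n_V^2\beta^2=O(n_VH)$. For the output of rule $s^*$ the same order holds, by taking the maximum over all rules as in Lemma 2.1. By Cauchy–Schwarz, the misses change (10) by $o_P(K\sqrt{n_VH})=o_P(n\beta)$. So the gain of rule $s^*$ is

$$2\gamma n\beta(1+o_P(1))-n\gamma^2=2n\gamma\beta\,(\eta+o_P(1)).$$

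By averaging, fix the $U_{s,z}$ so that some rule has gain at least $\eta n\gamma\beta$ with probability tending to one.

**Step 3: Realize the rules with a convex penalty**

Let $\lambda_1<\dots<\lambda_N$ be the grid and put $\nu_s=n^\tau\lambda_s\ge1$. Since $N\le n^{1/3}$, successive values of $2+\nu_s$ have ratio at least $1+n^{-1/3}/3$ for large $n$. Therefore the shells

$$\mathcal S_s=\Big\{a\in\mathbb R^m:\ \Big|\frac{(2+\nu_s)\|a\|_2}{\sqrt{n_T\,ES(y)^2}}-1\Big|\le n^{-0.4}\Big\}$$

are disjoint. Put $a_{k,s}=Y_{D_k^c}/(2+\nu_s)$. By Bernstein's inequality, $a_{k,s}\in\mathcal S_s$ for all $k,s$ with probability $1-o(1)$.

On $\mathcal S_s$, let $h_0(a)$ be the output of rule $s$ on the input $(2+\nu_s)a$. This is a Borel function with finitely many values. By inner regularity, its level sets have compact subsets that together contain all the $a_{k,s}$ with probability $1-o(1)$. These compact sets are disjoint and avoid the origin. So there is a smooth, compactly supported $h:\mathbb R^m\to\mathbb R^m$ with $h(0)=0$ that takes the corresponding constant value on a neighbourhood of each set.

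For $a,v\in\mathbb R^m$, define

$$P_0(a,v)=\frac12\|a\|_2^2+\frac12\sum_x(|v_x|-\gamma)_+^2+\delta\sum_x\log\cosh\big(v_x-h_x(a)\big).$$

The Hessian of the last sum is a positive semidefinite matrix plus a uniformly bounded matrix that acts only on $a$. Hence $P_0$ is convex for small $\delta>0$.

Set $(a,v)=A\theta$, $g_\theta(x)=a_x+v_x$ and $P(\theta)=n^\tau P_0(A\theta)/n_T$. Multiplied by $n_T$, the training criterion is

$$\frac12\sum_{i\notin D_k}(y_i-a_{x_i}-v_{x_i})^2+\nu_s\Big(P_0(a,v)+\frac{w'}2\|(a,v)\|_2^2\Big),$$

where $w'=wn_Tn^{-\tau}/A^2$. Choose $A$ so large that $w'\le\delta^2$.

When $\delta=w'=0$, this criterion is strongly convex in $a$, and direct minimization gives $a=a_{k,s}$. The added terms are nonnegative and vanish as $\delta\to0$. Comparing objective values therefore shows that $\hat a\to a_{k,s}$, uniformly on $\|y\|_\infty\le n$. For small $\delta$, it follows that with probability $1-o(1)$ the vector $h(\hat a)$ is exactly the output of rule $s$, for all $k$ and $s$.

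At a held-out site, the prediction $\hat a_x+\hat v_x$ is determined as follows. Since $h$ is constant near $\hat a$, stationarity gives $\hat a_x=0$. The value $\hat v_x$ minimizes

$$\tfrac12(|v|-\gamma)_+^2+\delta\log\cosh(v-h_x(\hat a))+\tfrac{w'}2v^2 .$$

Because $|h_x(\hat a)|\le\gamma$, the minimizer lies between $0$ and $h_x(\hat a)$, and $\tanh|\hat v_x-h_x(\hat a)|\le\delta\gamma$.

**Step 4: Conclude**

Take $\delta$ small enough for each $n$. With probability tending to one, $\lambda_N$ predicts exactly zero on the held-out data, while some other grid point has positive gain. Thus $R(\lambda_N)=0$ and $\hat\lambda\ne\lambda_N$. Every other grid point has

$$R(\lambda_s)=(1+o(1))\gamma^2=(1+o(1))\,8(1-\eta)^4\,\frac{K\log N}n .$$

Choosing $\eta$ small finishes the proof. ∎

## 3 Examples

### Leave-one-out Lasso

Take $J=1$, $w=0$, $K=n$, $\tau\ge\tau_0$ and $N_0\le N\le n$. Theorem 2 gives a design with $p$ polynomial in $n$ on which the response is pure noise. With probability at least $0.9$, the largest grid point makes no error, but leave-one-out selects a penalty whose fold fits and refit both have squared error at least $c$.

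On the same distribution and grid, Theorem 1 gives $R(\hat\lambda)=O_P(\log N/n)$ for ten-fold cross-validation. A consistency theorem for the leave-one-out lasso over such grids therefore needs a condition on the design, even when $\theta^*=0$ and $\log p=O(\log n)$.

### Lasso with a Tiny Ridge

Fix $w\in(0,1]$, take $\tau\ge\tau_0$, and search the whole box $[n^{-\tau},n^\tau]^J$. By Theorems 1 and 2, the worst-case remainder has exact order

$$\min\Big\{1,\ \frac{KJ\log n}{n}\Big\}.$$

In particular, it does not tend to zero once $KJ$ is of order $n/\log n$. If $w$ shrinks with $n$, then $\log n$ becomes $\log(n/w)$. This too is sharp, provided the number of features may grow in proportion to $1/w$.

### Ten Folds and a Convex Penalty

Take $K=10$, $J=1$ and a geometric grid with $N\to\infty$ and $N\le n^{1/3}$. Among convex penalties and designs with oracle error zero, the worst-case value of $R(\hat\lambda)$ is

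$$(80+o_P(1))\,\frac{\log N}{n}.$$

This equals the bound $8\log N/|D_1|$ for validation on a single fold. In the worst case, the other nine folds do not improve even the leading constant.
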